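# THE PRINCIPAL COMPONENT MEAN CAN STAY AWAY FROM CONCENTRATED DATA: LOWER BOUNDS FOR GEODESIC PCA ON KENDALL'S SHAPE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Geodesic principal component analysis measures variance about the principal component mean (PM), a point where the first two geodesic components meet orthogonally. We study the globally optimal components on Kendall's shape spaces of configurations in dimension three and higher, as the data contract to one shape. Suppose that the leading eigenvalue of the rescaled covariance is simple and that the first component converges to the corresponding geodesic. For almost every shape and leading direction, we characterize the limit points of the second component and of the PM, and we find a sharp threshold for the second eigenvalue. Below the threshold, the PM keeps a positive distance from the data and the curvature index $CX$ diverges. This covers all sufficiently elongated covariances and all covariances with a single spike.

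Two further results concern three dimensions. For almost every fixed matrix of second moments of the configuration, many landmarks, most leading directions and sufficiently elongated normal data, the distance of the PM from the data is arbitrarily close to the diameter $\pi/2$ of shape space. Under vanishing isotropic normal noise about any configuration with distinct positive singular values, the PM accumulates only at collinear shapes.

*Key words and phrases:* Data curvature, generalized geodesics, Kendall's shape spaces, principal component analysis, principal component mean, small variance asymptotics.

## 1. Introduction

Huckemann, Hotz and Munk (2010), abbreviated HHM, introduced geodesic principal component analysis (GPCA) for quotients such as Kendall's shape space $\Sigma_m^k$ of $k$ landmarks in $\mathbb R^m$. The first geodesic principal component (GPC) is the generalized geodesic that fits the data best. The second is the best one among those meeting the first orthogonally. The meeting point is the *principal component mean* (PM). All further components pass through it, and variances by projection are measured from it.

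HHM attribute differences between GPCA and Euclidean PCA to two causes, large spread and high curvature. They quantify the latter by an index $CX$, which they expect to be small for data close to a geodesic, and they list the location of the PM among their open problems. It is natural to hope for a theorem saying that GPCA approaches Euclidean PCA as the data contract to a regular shape. We show that for $m\ge3$ there is no such theorem.

**Results.** Let the data contract to a shape $q$. Let their rescaled covariance have eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ and leading eigenvector $v$.

1. Suppose that $\lambda_1>\lambda_2$ and that the first GPC converges to the geodesic through $q$ along $v$. For almost all $(q,v)$ there is a threshold $\lambda^*$, given by a formula in the covariance, such that the PM tends to $q$ if $\lambda_2>\lambda^*$ and stays away from $q$ if $\lambda_2<\lambda^*$. The second case occurs whenever $\lambda_2/\lambda_1$ is small, and whenever $\lambda_2=\lambda_D$ (Theorem 3.3). In this case $CX\to\infty$ (Corollary 3.4).

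2. For $m=3$, no upper bound smaller than the diameter holds for the distance between the PM and the data. For almost every fixed matrix of second moments and many landmarks, the diameter is nearly attained for most $v$, provided the data are normal and sufficiently elongated (Theorem 4.1).

3. For $m=3$ and isotropic normal noise about a configuration with distinct positive singular values, the first two GPCs merge in the limit. Every limit point of the PM is the projection of the configuration onto one of its principal axes (Theorem 4.2).

**The Mechanism.** Two generalized geodesics through $q$ may meet again, and the two angles need not agree. In $\Sigma_3^4$, take
$$p=\tfrac1{\sqrt{14}}\operatorname{diag}(3,2,1),\qquad y=\tfrac13\operatorname{diag}(2,-1,2),\qquad g=\operatorname{diag}(1,-1,-1).$$
The arcs from $y$ to $p$ and from $y$ to $gp$ are horizontal. They are orthogonal at $y$, since $\langle p,gp\rangle=2/7=\langle p,y\rangle\langle gp,y\rangle$. Their projections both end at the shape of $p$, where they cross at the angle $\arccos(5/9)$. For concentrated data along the first curve, the second curve explains the fraction $25/81$ of the same variance again, while a line orthogonal at the data explains none. We prove that such crossings exist for almost all $(q,v)$ and survive perturbation.

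**Earlier Work.** Huckemann and Ziezold (2006) showed that the PM can differ from the intrinsic mean on spheres. For planar shapes, the numerical study of Huckemann and Hotz (2009) supports the Euclidean approximation at high concentration. For components anchored at the mean, Sommer, Lauze and Nielsen (2014) compare exact and linearized solutions. Lazar and Lin (2017) expand such components in the scale of the data on symmetric spaces, with Euclidean PCA as the leading term.

Large sample theory is available for the first GPC of planar shapes (Huckemann (2011)) and for the intrinsic mean on a first GPC (Huckemann and Eltzner (2018)). Neither involves a second component. Vesseron, Cazelles, Le Brigant and Klein (2025) use the orthogonal intersection rule for covariance matrices, with truncated geodesics.

That dense geodesics spoil GPCA on tori is noted in the rejoinder of HHM. Our effect is different: all geodesics here are closed, and in the first two results the first GPC has the correct limit. We know of no earlier lower bound on the displacement of the PM that persists as the spread tends to zero at a regular shape. The third result contrasts with the manifold stability of intrinsic means (Huckemann (2012)).

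Section 2 describes how generalized geodesics return and cross. Section 3 derives the limit of GPCA, Section 4 treats three-dimensional shapes, and Section 5 discusses the consequences. The dimension counts are in Appendix A.

## 2. Folds and Orthogonal Crossings

### 2.1. Kendall's shape space

Throughout, $k>m\ge3$. The pre-shape sphere $S_m^k$ consists of the $m\times(k-1)$ matrices of unit norm for $\langle x,y\rangle=\operatorname{tr}(xy^T)$. The shape space $\Sigma_m^k=S_m^k/SO(m)$ has dimension
$$D=m(k-1)-1-m(m-1)/2.$$
Its metric is given by $\cos d([x],[y])=\max_g\langle gx,y\rangle$, and its diameter is $\pi/2$. Near shapes of rank at least $m-1$, called *regular*, the projection is a Riemannian submersion. See Kendall, Barden, Carne and Le (1999).

The horizontal space at $p$ is
$$H_p=\{v: vp^T\text{ is symmetric and traceless}\}.$$
For a unit vector $v\in H_p$, the great circle $\gamma_{p,v}(t)=p\cos t+v\sin t$ projects to the *generalized geodesic* $\delta_{p,v}$. The *lifts* of $\delta_{p,v}$ are the circles $g\gamma_{p,v}$ with $g\in SO(m)$. The great circle through two linearly independent pre-shapes $x,y$ is horizontal if and only if $xy^T$ is symmetric.

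Generalized geodesics *converge* if suitable lifts converge. As in Section 4.3 of HHM, two of them are *orthogonal* at a common point if they have lifts that meet orthogonally above it. We use this definition at singular points and double points as well.

### 2.2. Folds

Call $p$ *simple* if $A=pp^T$ has distinct positive eigenvalues $a_1,\dots,a_m$. Let $\mathcal G_p$ be the finite set of rotations $g\ne\pm I$ that commute with $A$. In an eigenbasis of $A$ they are diagonal sign matrices, like those in the positioning algorithm of HHM, Section 5.3. For $g\in\mathcal G_p$ put
$$u_g=\frac{gp-\langle gp,p\rangle p}{\|gp-\langle gp,p\rangle p\|}\in H_p .$$
We call $\pm u_g$ the *fold directions* and $\delta_{p,u_g}$ a *fold*.

**Lemma 2.1.** *Let $p$ be simple and $\gamma_{p,e}(s)=\pm gp$ with $g\in SO(m)$. Then either $g=\pm I$, or $g\in\mathcal G_p$ and $e=\pm u_g$. In both cases $g^{-1}\dot\gamma_{p,e}(s)=\pm e$. In particular, $\delta_{p,e}$ passes through $[p]$ at most twice per period, and only once unless it is a fold.*

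**Proof.** The matrix $gA$ is symmetric, so $(gA)^2=(gA)^TgA=A^2$. Hence $gA$ commutes with $A^2$, and $g$ is diagonal in the eigenbasis of $A$. If $g\ne\pm I$, the circle lies in the plane spanned by $p$ and $gp$, so $e=\pm u_g$. Since $g^2=I$, in either case $g^{-1}$ maps the circle onto itself and $\gamma_{p,e}(s)$ to $\pm p$. Finally, $u_{g'}=\pm u_g$ forces $g'\in\operatorname{span}(I,g)$, that is, $g'=\pm g$. ∎

### 2.3. Crossings

Call $\delta$ *admissible* for $\delta_1$ if it meets $\delta_1$ and is orthogonal to it at every common point. The next lemma, proved in Appendix A, removes unwanted intersections.

**Lemma 2.2.** *Let $y$ be a point of a horizontal great circle $\gamma$. The unit vectors $\nu\in H_y$ for which $\gamma_{y,\nu}$ meets $SO(m)\gamma$ outside $\{\pm y\}$ form a semialgebraic set of dimension less than $\dim H_y-2$.*

The unit vectors of $H_y$ orthogonal to $\gamma$ form a sphere of dimension $\dim H_y-2$. So a generalized geodesic that is orthogonal to $\delta_1$ at one common point is a limit of admissible ones.

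**Definition 2.3.** Let $v\in H_p$ be a unit vector. A *crossing* of $(p,v)$ is a pair $(e,y)$, with $e\in H_p$ a unit vector and $y$ a point of $\gamma_{p,v}$, such that some lift $g\gamma_{p,e}$ passes through $y$ orthogonally to $\gamma_{p,v}$. It is *local* if $y=\pm p$, *remote* otherwise, and *oblique* if $\langle e,v\rangle\ne0$. The compact set of all crossings is denoted by $\mathcal E(p,v)$.

For simple $p$, Lemma 2.1 shows that the local crossings are exactly the pairs $(e,\pm p)$ with $e\perp v$. Thus oblique crossings are remote.

Crossings can be described by $m\times m$ matrices. Put $B=vp^T$, $V=vv^T$ and
$$M(t)=p\,\gamma_{p,v}(t)^T=A\cos t+B\sin t .$$
This matrix is symmetric with trace $\cos t$. Consider a crossing with $y=\gamma_{p,v}(t)=g\gamma_{p,e}(s)$. The points $gp$ and $y$ lie on a horizontal circle whose plane is orthogonal to $\dot\gamma_{p,v}(t)$. Therefore
$$gM(t)\text{ is symmetric},\qquad \operatorname{tr}(gM'(t))=0. \tag{2.1}$$
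Taking inner products of $g^Ty=p\cos s+e\sin s$ with $p$ and $v$ gives
$$\cos s=\operatorname{tr}(gM(t)),\qquad \langle e,v\rangle\sin s=\langle y,gv\rangle=\operatorname{tr}(gB)\cos t+\operatorname{tr}(gV)\sin t. \tag{2.2}$$
Conversely, let $(g,t)$ solve (2.1), put $y=\gamma_{p,v}(t)$, and suppose $gp\ne\pm y$. Then the great circle through $gp$ and $y$ defines a crossing.

**Definition 2.4.** The pair $(p,v)$ is *generic* if

- (G1) $p$ is simple, and $v$ is neither parallel nor orthogonal to a fold direction;
- (G2) there is no crossing $(e,y)$ in which $e$ is a fold direction;
- (G3) there is an oblique crossing;
- (G4) whenever $(p_n,v_n)\to(p,v)$, every element of $\mathcal E(p,v)$ is a limit of elements of $\mathcal E(p_n,v_n)$.

**Theorem 2.5.** *For almost every $p\in S_m^k$ and almost every unit $v\in H_p$, the pair $(p,v)$ is generic. For a generic pair, only finitely many points $y$ occur in crossings.*

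The proof is in Appendix A. By Lemma 2.1, a remote crossing of a generic pair has $[y]\ne[p]$. Hence both of the numbers
$$\kappa(p,v)=\max_{(e,y)\in\mathcal E(p,v)}\langle e,v\rangle^2,\qquad \rho(p,v)=\min_{(e,y)\text{ remote}}d([p],[y])$$
are positive.

**Remark 2.6.** The assumption $m\ge3$ is essential. For $m=2$ and a rotation $g$ by the angle $\varphi$, the first condition in (2.1) reads $\sin\varphi\cos t=0$. With the second condition, either $g=\pm I$ and $y=\pm p$, or $\cos t=\cos\varphi=0$ and $e=\pm g^Tv$. In both cases $e\perp v$. Planar shape spaces have no oblique crossings.

## 3. GPCA for Concentrated Data

### 3.1. The setting

Fix a simple $p$ and let $q=[p]$. Random shapes $X_n$ *concentrate at $q$ with profile $Z$* if
$$X_n=[\exp_p(\varepsilon_nZ_n)],\qquad \varepsilon_n\downarrow0,\qquad E\|Z_n-Z\|^2\to0,$$
where $Z_n$ and $Z$ are square integrable random vectors in $H_p$ and $EZ=0$. Let $\Lambda\ne0$ be the covariance of $Z$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$.

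One example is a finite sample contracted towards $q$. Another is the shape of $p+\varepsilon_nG$ for a centered normal matrix $G$. There $Z$ is the horizontal part of $G$, by dominated convergence and the bound $d(q,X_n)\le\pi\varepsilon_n\|G\|$.

Define the rescaled residual variance
$$R_n(\delta)=\varepsilon_n^{-2}E\,d(X_n,\delta)^2 .$$
Following Definition 3.1 of HHM, a *first GPC* $\delta_{1,n}$ minimizes $R_n$. A *second GPC* $\delta_{2,n}$ minimizes $R_n$ among the generalized geodesics admissible for $\delta_{1,n}$. A *PM* $\mu_n$ minimizes $E\,d(X_n,\cdot)^2$ among the common points of the two.

Admissibility is not a closed condition. We therefore allow any admissible $\delta_{2,n}$ for which $R_n$ is within $o(1)$ of the infimum. This includes exact minimizers whenever they exist. All results hold for every choice of $\delta_{1,n}$, $\delta_{2,n}$ and $\mu_n$.

For $K\subset H_p$ write $r(K)=E\operatorname{dist}(Z,K)^2$. A line $K$ parallel to a unit vector $e$ satisfies
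$$r(K)\ge\operatorname{tr}\Lambda-\langle e,\Lambda e\rangle,\tag{3.1}$$
with equality if and only if $0\in K$.

**Lemma 3.1.** *Let $\delta_n$ be generalized geodesics with $R_n(\delta_n)=O(1)$ or, equivalently, $d(q,\delta_n)=O(\varepsilon_n)$. Along a subsequence, the following hold.*

(a) *The $\delta_n$ have lifts $\gamma_{p_n,e_n}$ with $p_n=p+O(\varepsilon_n)$ and $e_n\to e$.*

(b) *The sets $\{z\in H_p:[\exp_p(\varepsilon_nz)]\in\delta_n\}$ converge locally to a union $K$ of one or two lines parallel to $e$. There is only one line unless $e$ is a fold direction.*

(c) $R_n(\delta_n)\to r(K)$.

**Proof.** The equivalence follows from the triangle inequality, and (a) from compactness.

The curves $\delta_n$ have a common period and converge uniformly to $\delta_{p,e}$. Outside neighborhoods of the times at which $\delta_{p,e}$ passes through $q$, they stay away from $q$. Near each such time they converge smoothly in normal coordinates at $q$, and by Lemma 2.1 the limit has velocity $\pm e$ at $q$. Magnify each of these arcs by $\varepsilon_n^{-1}$. Along a subsequence it either converges to a line parallel to $e$ or leaves every bounded set. Lemma 2.1 bounds the number of arcs, which proves (b).

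The magnified metrics converge to the Euclidean one. So the functions $z\mapsto\varepsilon_n^{-1}d([\exp_p(\varepsilon_nz)],\delta_n)$ converge pointwise to $\operatorname{dist}(z,K)$. They are 1-Lipschitz and bounded by $\|z\|+O(1)$, which gives (c). ∎

### 3.2. The first component

We use a classical fact, see Flury (1990). Let a centered normal vector have largest directional variance $\beta>0$. Its best approximations by two points in mean square are the pairs $\pm\sqrt{2\beta/\pi}\,z$, where $z$ is a unit vector of variance $\beta$. Such a pair lowers the total variance by $2\beta/\pi$.

**Proposition 3.2.** *Let $\lambda_1>\lambda_2$, with leading unit eigenvector $v$. Suppose that $r(K)>\operatorname{tr}\Lambda-\lambda_1$ for every union $K$ of at most two lines parallel to a fold direction. Then $\delta_{1,n}\to\delta_{p,v}$. For normal $Z$, the hypothesis holds if*
$$2\lambda_2<(1-2/\pi)\,(1-\langle u,v\rangle^2)\,\lambda_1\quad\text{for all fold directions }u.\tag{3.2}$$

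**Proof.** Comparison with $\delta_{p,v}$ gives $\limsup R_n(\delta_{1,n})\le\operatorname{tr}\Lambda-\lambda_1$. Apply Lemma 3.1 to any subsequence. By hypothesis $e$ is not a fold direction, so $K$ is a line, and (3.1) gives $e=\pm v$.

Now let $Z$ be normal and $c=\langle u,v\rangle$. The variance along $u$ is at most $\lambda_1c^2+\lambda_2$, and variances orthogonal to $u$ are at most $\lambda_1(1-c^2)+\lambda_2$. For a union $K$ of lines parallel to $u$ as above, (3.2) thus gives
$$\operatorname{tr}\Lambda-r(K)\le\lambda_1c^2+\tfrac2\pi\lambda_1(1-c^2)+2\lambda_2<\lambda_1 .\qquad∎$$

The hypothesis also holds for all profiles sufficiently close in $L^2$ to $Tv$, if $v$ is not a fold direction and the centered variable $T$ has at least three points in its support. Indeed, for $Z=Tv$ the values $r(K)$ in question have a positive infimum, and $r(K)^{1/2}$ is 1-Lipschitz in $Z$. This covers finite samples close to a geodesic segment.

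### 3.3. The second component and the PM

**Theorem 3.3.** *Let $X_n$ concentrate at $q=[p]$, with $\lambda_1>\lambda_2$ and leading unit eigenvector $v$. Suppose that $(p,v)$ is generic and that $\delta_{1,n}\to\delta_{p,v}$. Put*
$$\lambda^*=\max\{\langle e,\Lambda e\rangle:(e,y)\text{ is a remote crossing of }(p,v)\}.$$

(a) *Every subsequence has a further subsequence along which $\delta_{2,n}\to\delta_{p,e}$ and $\mu_n\to[y]$, where $(e,y)$ maximizes $\langle e,\Lambda e\rangle$ over $\mathcal E(p,v)$.*

(b) *If $\lambda_2>\lambda^*$, then every such $e$ is an eigenvector for $\lambda_2$, and $\mu_n\to q$.*

(c) *If $\lambda_2<\lambda^*$, then every such crossing is oblique, and*
$$\liminf_{n\to\infty}d(\mu_n,q)\ge\rho(p,v)>0 .$$

(d) *With $\kappa=\kappa(p,v)$ we have $\lambda^*\ge\kappa\lambda_1+(1-\kappa)\lambda_D$. In particular, (c) applies if $\lambda_2<\kappa\lambda_1$, and also if $\lambda_2=\lambda_D$.*

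**Proof.** Apply Lemma 3.1 to any subsequence of $\delta_{1,n}$. By (G1) and Lemma 2.1, the set $K$ is one line parallel to $v$. Optimality and (3.1) give $0\in K$. Hence $d(q,\delta_{1,n})=o(\varepsilon_n)$, and $\delta_{1,n}$ has a lift $\gamma_{p_n,v_n}$ with $p_n=p+o(\varepsilon_n)$ and $v_n\to v$.

Let $(e',y')\in\mathcal E(p,v)$. By (G4) it is the limit of crossings $(e_n',y_n')$ of $(p_n,v_n)$. The generalized geodesic $\delta_{p_n,e_n'}$ is orthogonal to $\delta_{1,n}$ at $[y'_n]$, and each of its magnified limits contains the line $\mathbb Re'$. By Lemma 2.2 it can be made admissible with an arbitrarily small change of $R_n$. Consequently
$$\limsup R_n(\delta_{2,n})\le\operatorname{tr}\Lambda-\max_{(e',y')\in\mathcal E(p,v)}\langle e',\Lambda e'\rangle.\tag{3.3}$$

Now apply Lemma 3.1 to a subsequence of $\delta_{2,n}$, obtaining lifts $\gamma_{2,n}\to\gamma_{p,e}$ and a limit set $K$. There are rotations $g_n$ and points $y_n$ of $\gamma_{p_n,v_n}$ with $[y_n]=\mu_n$, such that $g_n\gamma_{2,n}$ crosses $\gamma_{p_n,v_n}$ orthogonally at $y_n$. Passing to limits of $g_n$ and $y_n$ gives $(e,y)\in\mathcal E(p,v)$. By (G2), $K$ is a single line. Thus (3.1) and (3.3) prove (a).

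The maximum of $\langle e,\Lambda e\rangle$ over unit vectors $e\perp v$ is $\lambda_2$, and it is attained by local crossings. So in case (c) every maximizing crossing is oblique, hence remote, and the bound follows.

In case (b) every maximizing crossing is local, so $e$ is an eigenvector for $\lambda_2$ and $y_n\to\pm p$. Both $[y_n]$ and $[-y_n]$ are common points of the two GPCs, and one of these sequences tends to $q$. By the minimality of the PM, $E\,d(X_n,\mu_n)^2\to0$, so $\mu_n\to q$.

For (d), evaluate $\langle e,\Lambda e\rangle$ at a crossing with $\langle e,v\rangle^2=\kappa$. ∎

### 3.4. Variances and the curvature index

Complete the two GPCs by any generalized geodesics $\delta_{3,n},\dots,\delta_{D,n}$ through $\mu_n$, for instance the higher order GPCs. Let $X_n^{(j)}$ be a point of $\delta_{j,n}$ nearest to $X_n$. The total variances of HHM, Section 3.2, are
$$V_{proj}=\sum_{j=1}^DE\,d(X_n^{(j)},\mu_n)^2,\qquad V_{res}=\frac1{D-1}\sum_{j=1}^DE\,d(X_n,\delta_{j,n})^2,$$
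and $V_{int}=\min_xE\,d(X_n,x)^2$. Their curvature index is $CX_n=(V_{proj}-V_{res})/V_{int}$.

**Corollary 3.4.** *In case (c) of Theorem 3.3,*
$$\liminf_{n\to\infty}\varepsilon_n^2\,CX_n\ge\rho(p,v)^2/\operatorname{tr}\Lambda>0 .$$
*Moreover, the first GPC accounts for at most the fraction $1/2+o(1)$ of $V_{proj}$.*

**Proof.** Put $\rho_n=d(\mu_n,q)$. For $j=1,2$, both $d(X_n,\delta_{j,n})$ and $d(X_n^{(j)},q)$ tend to zero in $L^2$. So each of the first two terms of $V_{proj}$ equals $\rho_n^2+o(1)$, which proves the second assertion. For $j\ge3$ we have $d(X_n,\delta_{j,n})\le d(X_n,\mu_n)$. Hence
$$V_{proj}-V_{res}\ge\Big(2-\frac{D-2}{D-1}\Big)\rho_n^2-o(1).$$
Finally, $V_{int}\le\varepsilon_n^2(\operatorname{tr}\Lambda+o(1))$. ∎

The corollary applies even to normal data lying exactly on $\delta_{p,v}$, for which $\lambda_2=0$.

## 4. Application: Three-Dimensional Shapes

In this section $m=3$. The set $\mathcal G_p$ consists of the three rotations $2P_i-I$, where $P_i$ is the eigenprojection of $A$ for $a_i$.

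### 4.1. Elongated data with many landmarks

**Theorem 4.1.** *For almost every positive definite $3\times3$ matrix $A$ of trace one and every $\eta>0$, there are $\theta>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $p\in S_3^k$ with $pp^T=A$. Then there is a set of unit vectors $v\in H_p$, of uniform probability at least $1-\eta$, such that*
$$\delta_{1,n}\to\delta_{p,v}\qquad\text{and}\qquad\liminf_{n\to\infty}d(\mu_n,[p])\ge\frac\pi2-\eta$$
*whenever $X_n$ concentrates at $[p]$ with a normal profile that has leading eigenvector $v$ and $\lambda_2\le\theta\lambda_1$.*

**Proof.** Right multiplication by $O(k-1)$ preserves genericity and is transitive on $\{p:pp^T=A\}$. By Theorem 2.5, for almost every $A$ the pair $(p,v)$ is generic for all $k$ and almost all $v$. Fix such an $A$ with no eigenvalue equal to $1/2$.

We may take $p=(A^{1/2}\,|\,0)$. Then $H_p$ consists of the matrices $(BA^{-1/2}\,|\,W)$ with $B$ symmetric and traceless and $W$ arbitrary. Generate a uniform $v$ by normalizing a standard normal vector in $H_p$. As $k\to\infty$, we have $B\to0$ and $V\to I/3$ in probability. The law of $B/\|B\|$ does not depend on $k$, and it has a density on the unit sphere of the five-dimensional space of symmetric traceless matrices.

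The three claims below involve only $3\times3$ matrices, so their constants do not depend on $k$.

*Claim I: Let $\mathcal N$ be the cone of symmetric traceless $B_0$ for which there are $\tau\in\mathbb R$ and $g\in SO(3)$ such that $g(\tau A+B_0)$ is symmetric and $\operatorname{tr}g=\operatorname{tr}(gA)=0$. Then $\dim\mathcal N\le4$.*

Such a $g$ is a rotation by $2\pi/3$ about a unit vector $b$ with $b^TAb=1/3$. Since $A$ is not scalar, these rotations form a set of dimension at most one. Given $g$, the symmetric matrices $M$ for which $gM$ is symmetric are the sums of a multiple of $bb^T$ and a traceless symmetric matrix on $b^\perp$. They form a three-dimensional space. The claim follows because $M=\tau A+B_0$ determines $B_0=M-(\operatorname{tr}M)A$.

Choose a compact set $\mathcal S$ of unit norm matrices, disjoint from $\mathcal N$, that contains $B/\|B\|$ with probability at least $1-\eta/2$.

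*Claim II: There is $\kappa>0$ such that $\kappa(p,v)\ge\kappa$ whenever $B/\|B\|\in\mathcal S$ and both $\|B\|$ and $\|V-I/3\|$ are sufficiently small.*

We use a point of $\delta_{p,v}$ farthest from $q=[p]$. Put
$$h(t)=\max_g\operatorname{tr}(gM(t))=\cos d(q,\delta_{p,v}(t)).$$
In terms of the singular values of $M(t)$, this equals $\sigma_1+\sigma_2\pm\sigma_3$. Hence
$$\|M(t)\|_{op}\le h(t)\le3\|M(t)\|_{op}.\tag{4.1}$$
Let $t$ minimize $h$. The right and left derivatives of $h$ at $t$ are the maximum and the minimum of $\operatorname{tr}(gM'(t))$ over the maximizing rotations $g$. So this maximum is nonnegative and this minimum is nonpositive.

The maximizing rotations form a connected set. Indeed, $\operatorname{tr}(gM)$ is a quadratic form in the unit quaternion of $g$ (Horn (1987)), so they form a projective space. Thus one of them solves (2.1).

From $h(t)\le h(\pi/2)$ and (4.1) we get $M(t)=O(\|B\|)$. Therefore $\cos t=\operatorname{tr}M(t)$ and $h(t)$ are $O(\|B\|)$. In particular $gp\ne\pm\gamma_{p,v}(t)$, and $(g,t)$ defines a crossing $(e,y)$.

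If the claim were false, there would be a sequence of such crossings with $B\to0$, $V\to I/3$ and $\langle e,v\rangle\to0$. Along a subsequence, $g$ converges and $M(t)/(\|B\|\sin t)\to\tau A+B_0$ with $B_0\in\mathcal S$. In the limit, (2.1) says that $g(\tau A+B_0)$ is symmetric and $\operatorname{tr}(gA)=0$, while (2.2) gives $\operatorname{tr}g=0$. So $B_0\in\mathcal N$, a contradiction.

*Claim III: Along any sequence of crossings with $B\to0$ and $\langle e,v\rangle^2\ge\kappa/2$, we have $\cos t\to0$.*

Otherwise, pass to a subsequence with $(g,t)\to(g_0,t_0)$ and $\cos t_0\ne0$. By (2.1), $g_0A$ is symmetric and $\operatorname{tr}(g_0A)\sin t_0=0$. So $g_0=I$ or $g_0=2P_i-I$. Since $a_i\ne1/2$, it follows that $\sin t_0=0$.

If $g_0=2P_i-I$, then $|\cos s|\to|2a_i-1|<1$. Now (2.2) gives $\langle e,v\rangle\to0$, a contradiction.

If $g_0=I$, the argument of Lemma 2.1, applied to $M(t)\to\pm A$, shows that eventually $g^2=I$ and hence $g=I$. Then (2.1) gives $\sin t=0$. The crossing is local, so $e\perp v$, again a contradiction.

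To conclude, put $\theta=\min(\kappa/2,1/20)$. Since $\langle u,v\rangle=O(\|B\|)$ for each fold direction $u$, condition (3.2) holds for small $B$. Then $\delta_{1,n}\to\delta_{p,v}$, and Theorem 3.3 applies. By Claim II, a maximizing crossing satisfies
$$\kappa\lambda_1\le\langle e,\Lambda e\rangle\le\lambda_1\langle e,v\rangle^2+\lambda_2,$$
so $\langle e,v\rangle^2\ge\kappa/2$. By Claim III and (4.1), $d(q,[y])\ge\pi/2-\eta$ once $B$ is small enough. For large $k$, all requirements on $v$ hold with probability at least $1-\eta$. ∎

### 4.2. Isotropic noise

**Theorem 4.2.** *Let $k\ge4$, let $p\in S_3^k$ be simple, and let $X_n$ concentrate at $q=[p]$ with a standard normal profile on $H_p$. Then every subsequence has a further subsequence along which, for some $i\in\{1,2,3\}$, both $\delta_{1,n}$ and $\delta_{2,n}$ converge to the fold of $2P_i-I$, and*
$$\mu_n\to[P_ip/\sqrt{a_i}\,].$$
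*This is a collinear shape at distance $\arccos\sqrt{a_i}$ from $q$. Moreover, $CX_n\to\infty$.*

The theorem includes independent isotropic normal errors at all landmarks, with a common variance tending to zero.

**Proof.** A single line has $r(K)\ge D-1$. A pair of lines parallel to $u$ has $r(K)\ge r_0:=D-1-2/\pi$, with equality exactly for
$$K=\pm z+\mathbb Ru,\qquad z\perp u,\quad\|z\|^2=2/\pi.\tag{4.2}$$

*Claim I: $R_n(\delta_{1,n})\to r_0$.*

Take $g\in\mathcal G_p$, $u=u_g$ and $z$ as in (4.2). Let $y_\pm$ be the normalizations of $p\pm\varepsilon_nz$. Then $y_-y_+^T$ is proportional to $A-\varepsilon_n^2zz^T$. Since $A$ has simple eigenvalues, there are symmetric rotations $g_n\to g$ that commute with this matrix. The great circle through $y_+$ and $g_ny_-$ is horizontal and converges to $\gamma_{p,u}$. Its magnified limit contains $\pm z$, so it is (4.2). Lemma 3.1 now proves the claim.

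Pass to a subsequence along which $\delta_{1,n}$ converges to a fold, with a magnified limit (4.2). Let the fold belong to $g=P-Q$, where $P=P_i$ and $Q=I-P$. Write
$$p=cx_0+sw_0,\qquad x_0=Pp/c,\qquad w_0=Qp/s,$$
with $c=\cos t_0=\sqrt{a_i}$ and $s=\sin t_0>0$. The fold has the lift $\gamma_0=\gamma_{x_0,w_0}$, and $\gamma_0(t_0)=g\gamma_0(-t_0)=p$.

*Claim II: $\delta_{1,n}$ has a lift $\gamma_{x,w}$ with $x=x_0+O(\varepsilon_n)$, $w=w_0+O(\varepsilon_n)$ and*
$$Qxx^TP=0,\qquad Pwx^TP=0.\tag{4.3}$$

Both passages of $\delta_{1,n}$ near $q$ are within $O(\varepsilon_n)$ of $q$. So a lift passes through points $y$ and $g_ny'$, where $y,y'=p+O(\varepsilon_n)$ and $g_n\to g$. Horizontality shows that the skew part of $g_nA$ is $O(\varepsilon_n)$.

Consider the map that sends a rotation $g'$ to the skew part of $g'A$. It vanishes at $g$, and its derivative there is $\Omega\mapsto(\Omega gA+gA\Omega)/2$ on skew matrices. This is invertible because $a_j\pm a_l\ne0$ for $j\ne l$. Hence $g_n=g+O(\varepsilon_n)$, and the lift can be parametrized as $\gamma_0+O(\varepsilon_n)$.

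Near $t=0$, the largest eigenvalue of $\gamma_0(t)\gamma_0(t)^T$ is $\cos^2t$. It is simple, has eigenprojection $P$, and has a nondegenerate maximum at $0$. After a time shift of order $\varepsilon_n$ and a rotation $I+O(\varepsilon_n)$, the corresponding eigenvalue for our lift is also stationary at $0$, with eigenprojection $P$ there. This is (4.3).

*Claim III: Let $J$ be a rotation by $\pi/2$ about the range of $P$. There is a unit vector $\tilde w\in H_x$ with $\tilde w\perp w$ and $\tilde w=Jw+O(\varepsilon_n^2)$.*

The matrix $W=wx^T$ is symmetric and traceless. By (4.3), so is the $2\times2$ block $QWQ$, and therefore so is $JQWQ$. Since $Pw$ and $Qx$ are $O(\varepsilon_n)$, the block $PWQ$ and its transpose $QWP$ are $O(\varepsilon_n^2)$. Put
$$w^*=Jw+(I-J)QWPx/\|Px\|^2=Jw+O(\varepsilon_n^2).$$
By (4.3), $w^*x^T=JQWQ+PWQ+QWP$. So $w^*\in H_x$. Also
$$\langle w^*,w\rangle=\|Pw\|^2+O(\varepsilon_n^2)=O(\varepsilon_n^2).$$
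Orthonormalizing $w^*$ against $w$ proves the claim.

*Claim IV: Along a further subsequence, $R_n(\delta_{x,\tilde w})\to r_0$.*

Let $(x-x_0)/\varepsilon_n\to\xi$ and $(w-w_0)/\varepsilon_n\to\omega$. Let $\Pi$ be the orthogonal projection onto $H_p\cap u^\perp$. The two limit lines of $\delta_{1,n}$ pass through $\Pi(c\xi+s\omega)$ and $\Pi g(c\xi-s\omega)$. With $\zeta=Q\xi$, these points are
$$\Pi(cP\xi+sQ\omega)\pm\Pi(c\zeta+sP\omega).\tag{4.4}$$
By (4.2), the first term vanishes and the second has squared norm $2/\pi$.

The curve $\delta_{x,\tilde w}$ has the lift $J^{-1}x\cos t+w\sin t+O(\varepsilon_n^2)$. Its limit lines are thus given by (4.4) with $J^{-1}\zeta$ in place of $\zeta$.

From (4.3) we get $\zeta x_0^T=0$. The matrix $w_0\zeta^T=\lim QWQ/\varepsilon_n$ is symmetric and traceless. Both properties pass to $J^{-1}\zeta$. Hence $\zeta$ and $J^{-1}\zeta$ lie in $H_p\cap u^\perp$. They have equal norms, and both are orthogonal to $P\omega$. So the replacement leaves the norm of the second term in (4.4) unchanged, and the new lines are again of the form (4.2). This proves the claim.

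By Claims III and IV and Lemma 2.2, $\limsup R_n(\delta_{2,n})\le r_0<D-1$. By Lemma 3.1, along a subsequence $\delta_{2,n}$ converges to a fold, say that of $2P_j-I$, and $\mu_n$ converges to a shape $[y]$ at which the two folds are orthogonal.

It remains to locate $[y]$. We may assume that $p$ is diagonal, and we identify diagonal matrices with $\mathbb R^3$, with standard basis $b_1,b_2,b_3$. The $l$-th fold lifts to the great circle $\gamma_l$ through $p$ and $b_l$. We can take $y$ on $\gamma_i$, with some $g'\gamma_j$ crossing $\gamma_i$ orthogonally at $y$.

Suppose $y$ has at least two nonzero entries. Then $g'$ preserves two coordinate axes, so it is diagonal. The tangents at $y$ are $b_i-y_iy$ and $b_j-y_jy$. For $j=i$ they are equal and nonzero, hence not orthogonal. For $j\ne i$, the numbers $|y_l|/\sqrt{a_l}$ agree for the two indices $l\ne i$ and for the two indices $l\ne j$. So all entries of $y$ are nonzero, and the tangents have inner product $-y_iy_j\ne0$.

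Thus $y$ has only one nonzero entry, which forces $y=\pm b_i$ and $j=i$. The distance from $q$ follows from $px_0^T=\sqrt{a_i}P_i$. The proof of Corollary 3.4 gives $CX_n\to\infty$. ∎

## 5. Discussion

For $m\ge3$, small spread and bounded curvature at the data do not ensure that GPCA agrees with Euclidean PCA. The orthogonality constraint can be met far from the data, and meeting it there lets the second component explain part of the variance of the first one again. For generic pairs, a large eigenvalue gap makes this profitable. A large value of $CX$ therefore need not indicate curvature near the data.

**Global and Local Minimizers.** Our results concern the global optimization problems that define GPCA. Fixed point iterations started near the Euclidean solution may converge to local minimizers instead. We make no claim about the numerical values reported by HHM.

**A Modified Definition.** Under the hypotheses of Theorem 3.3, suppose that the second GPC must cross the first within a fixed distance $\rho'$ of the intrinsic mean, where $0<\rho'<\rho(p,v)$. Then only local crossings occur in the limit, and the same proof gives conclusion (b) regardless of $\lambda^*$. This does not repair the isotropic case, where the first GPC already converges to a fold.

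**Open Problems.** We have not decided the boundary case $\lambda_2=\lambda^*$, nor which principal axis is selected in Theorem 4.2. Both require terms of higher order in $\varepsilon_n$. It would also be useful to know how much concentration is needed before a remote crossing becomes optimal.

## Appendix A: Dimension Counts

We use the standard properties of semialgebraic dimension, see Bochnak, Coste and Roy (1998).

**Proof of Lemma 2.2.** Let $y=\gamma(0)$, $N(\tau)=\gamma(\tau)y^T$ and $l=\dim SO(m)$. If $\gamma_{y,\nu}$ contains a point $g\gamma(\tau)\ne\pm y$, then $gN(\tau)$ is symmetric, and this point determines $\nu$ up to sign. So it suffices to bound the dimension of
$$\mathcal B=\{g\gamma(\tau):gN(\tau)\text{ is symmetric}\}.$$

Since $\operatorname{tr}N(\tau)=\cos\tau$, the matrix $N(\tau)$ vanishes for at most two $\tau$ per period. For $N\ne0$, the rotations for which $gN$ is symmetric are the critical points of $g\mapsto\operatorname{tr}(gN)$. This function has mean zero and, as $m\ge3$, a positive maximum. So its critical set has dimension at most $l-1$. Thus $\dim\mathcal B\le l$. On the other hand,
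$$\dim H_y-2\ge D-2=l+m(k-m)-3 .$$
This proves the lemma unless $(m,k)=(3,4)$.

In that case, if $y$ has rank one, then $\dim H_y-2=4>l$. Otherwise we must show $\dim\mathcal B\le2$. There are three kinds of $\tau$.

- If $N(\tau)=0$, then $\gamma(\tau)$ has rank one, and its orbit has dimension two.
- The matrix $N^TN$ is a nonzero scalar for only finitely many $\tau$, each contributing dimension at most two. Otherwise $y$ would be invertible, and $N^TN$ would be scalar for all $\tau$. Near $\tau=0$ the positive definite matrix $N(\tau)$ would then be scalar. Its traceless derivative $\dot\gamma(0)y^T$ would vanish, which is impossible.
- For the remaining $\tau$, the matrix $gN$ is a symmetric square root of the non-scalar matrix $N^TN$. If $N$ has rank at least two, these roots form a set of dimension at most one, and each determines $g$. If $N$ has rank one, there are two roots, and each determines $g$ up to a circle.

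Hence $\dim\mathcal B\le2$. ∎

**Proof of Theorem 2.5.** Condition (G1) clearly holds almost everywhere. We assume it from now on.

*Claim I: For fixed $p$, (G2) holds for almost all $v$.*

Apply Lemma 2.2 at $p$ to the circle $\gamma_{p,u}$ of a fold. For almost all $v$, the circle $\gamma_{p,v}$ meets $SO(m)\gamma_{p,u}$ only at $\pm p$. A crossing $(u,y)$ would then be local, so $u\perp v$, contrary to (G1).

*Claim II: For fixed $p$, (G3) holds for almost all $v$.*

Let $\mathcal C\subset SO(m)$ consist of the matrices $g=I-2Q$, where $Q$ is an orthogonal projection of rank two. It has dimension $2(m-2)$ and does not contain $\pm I$. Maximize $\operatorname{tr}(gM(t))$ over $g\in\mathcal C$ and $t\in\mathbb R$. At a maximizer, $g$ commutes with $M(t)$ and (2.1) holds.

If $\sin t=0$, then $g\in\mathcal G_p$ and $\langle gp,v\rangle=0$, contrary to (G1). So $y=\gamma_{p,v}(t)\ne\pm p$. By Lemma 2.1 and (G1), $gp\ne\pm y$. We obtain a crossing $(e,y)$.

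Since $\dot\gamma_{p,v}(t)\sin t=y\cos t-p$, the second equation in (2.1) reads
$$\langle gp,p\rangle=\langle p,y\rangle\langle gp,y\rangle.\tag{A.1}$$
Using $v\sin t=y-p\cos t$ in (2.2), we then get
$$\langle e,v\rangle\sin s\sin t=\langle gy,y\rangle-\langle gp,p\rangle=2\big(\|Qp\|^2-\|Qy\|^2\big).$$
Suppose that $e\perp v$, and put $P=I-Q$. Together with (A.1), this gives
$$\|Qy\|=\|Qp\|,\qquad\|Py\|=\|Pp\|,\qquad\langle p,Py\rangle^2-\langle p,Qy\rangle^2=\langle gp,p\rangle.\tag{A.2}$$

The point $y$ lies in the linear space $L_g$ of all $x$ for which $xp^T$ is symmetric and commutes with $g$. The map $x\mapsto xp^T$ sends $\mathbb Rp\oplus H_p$ onto the symmetric matrices, so
$$\dim L_g=D+1-2(m-2).$$
Moreover, $L_g=PL_g\oplus QL_g$ and $\dim QL_g\ge3$. The functional $\langle p,\cdot\rangle$ is nonzero on $QL_g$, since it takes the value $2$ at $QA^{-1}p$.

The first two equations in (A.2) define a product of two spheres of positive radii. For each fixed $Py$, the third confines $Qy$ to at most two hyperplane sections of its sphere. So the solutions in $L_g$ have dimension at most $\dim L_g-3$, and their union over $g\in\mathcal C$ has dimension at most $D-2$. Each $y\ne\pm p$ determines $v$ up to sign, while the unit sphere of $H_p$ has dimension $D-1$. This proves the claim.

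*Claim III: (G4) holds for almost all $(p,v)$.*

The set of all $(p,v,e,y)$ with $p$ simple and $(e,y)\in\mathcal E(p,v)$ is semialgebraic. By the triviality theorem of Hardt (1980), the manifold of pairs $(p,v)$ has a finite partition into semialgebraic sets, over each of which the projection to $(p,v)$ is topologically a product. Condition (G4) holds at interior points of these sets. The remaining points form a set of lower dimension.

*Claim IV: Under (G1), the system (2.1) is solvable for only finitely many $t\in[0,2\pi]$.*

By Rellich's theorem (Kato (1976, Chapter II, §6)), the analytic symmetric family $M(t)$ has an analytic orthonormal eigenbasis, with analytic eigenvalues $\phi_i(t)$. At $t=0$ these are distinct and positive. So outside a finite subset of $[0,2\pi]$, the $\phi_i(t)^2$ are distinct and nonzero.

At such a $t$, the argument of Lemma 2.1 shows that a solution $g$ is a sign matrix in the eigenbasis. Then $\operatorname{tr}(gM'(t))=f'(t)$, where $f=\sum\pm\phi_i$ with the same signs. If all signs agree, then $f=\pm\cos t$. Otherwise $f'(0)=\langle g_0p,v\rangle$ for some $g_0\in\mathcal G_p$, and this is nonzero by (G1). So each of the finitely many analytic functions $f'$ has only finitely many zeros in $[0,2\pi]$. ∎
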